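\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\hg}{\widehat{\gamma}_{1}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\RV}{\mathcal{RV}_{(-1/\gamma_{1})}}
\newcommand{\DV}{\mathcal{D}}
\newcommand{\op}{o_{\mathbb{P}}}

\begin{document}

\begin{center}
{\Large\textbf{Which censoring distributions does\\[3pt] the adapted Hill estimator tolerate?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

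\noindent The Hill estimator adapted to random censoring is usually studied under regular variation of both tails. We find the exact conditions that it needs, allowing an arbitrary lifetime and an arbitrary unbounded censoring variable. The estimator tends to $\gamma_1>0$ along every intermediate sequence if and only if the lifetime tail is regularly varying with index $-1/\gamma_1$ and the censoring tail is of dominated variation. No other estimator computed from the largest observations alone tolerates a wider class of censoring laws. Whatever the censoring, convergence along a single sequence such as $k=\lfloor n^{a}\rfloor$ forces regular variation of the lifetime tail, which extends a theorem of Mason. For continuous lifetimes it also forces a Gaussian approximation. Under dominated variation, we compute the bias and give a necessary and sufficient condition for the centred normal limit.

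\section{\textbf{Introduction}}

\noindent Let $X$ be a positive random variable (rv) with cumulative distribution function (cdf) $F$ and tail $\oF:=1-F$. We write $\oF\in\RV$, with $0<\gamma_1<\infty$, when
\[
\lim_{z\to\infty}\oF(zx)/\oF(z)=x^{-1/\gamma_1}\quad\text{for all }x>0 .
\]
For complete samples, the standard estimator of the tail index $\gamma_1$ is that of Hill (1975), computed from the $k+1$ largest observations. An integer sequence $k=k_n$ is called \emph{intermediate} if $k\to\infty$ and $k/n\to0$. We call it \emph{regular} if in addition $k_{n+1}/k_n\to1$. The scope of Hill's estimator is known exactly. By Mason (1982), in the form given in Theorems 3.2.2 and 3.2.4 of de Haan and Ferreira (2006), it tends to $\gamma_1$ in probability along a regular sequence if and only if $\oF\in\RV$.

Under random censoring, one observes $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1(X\le Y)$, where $Y$ has cdf $G$ and is independent of $X$. We let $Y$ take values in $(0,\infty]$, so that complete samples are included. Our only standing assumption is
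\begin{equation}\label{unb}
\oG(x):=\Pp(Y>x)>0\quad\text{for all }x>0,
\end{equation}
without which the data say nothing about the tail of $X$. Neither cdf has to be continuous. Let $H$ be the cdf of $Z$, so that $\oH=\oF\,\oG$, and put $\oH^{(1)}(z):=\Pp(Z>z,\delta=1)$. The order statistics are $Z_{1:n}\le\dots\le Z_{n:n}$ and their concomitants are $\delta_{[i:n]}$. In case of ties, uncensored values are ranked before censored ones, as usual. The adapted Hill estimator of Beirlant et al.\ (2007) and Einmahl et al.\ (2008) is
\[
\hg:=\frac{\widehat\gamma^H}{\hp},\qquad
\widehat\gamma^H:=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\qquad
\hp:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]},
\]
with $\hg:=\infty$ if $\hp=0$. Its customary justification treats numerator and denominator separately. If $\oF\in\RV$ and $\oG\in\mathcal{RV}_{(-1/\gamma_2)}$, they tend to $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $p:=\gamma/\gamma_1$ respectively.

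Einmahl et al.\ (2008) proved asymptotic normality under conditions on the densities of $F$ and $G$. Brahimi, Meraghni and Necir (2015) dispensed with densities. They obtained consistency from the regular variation of both tails, and a Gaussian approximation from two second-order conditions, with rate functions $A_1$ for $F$ and $A_2$ for $G$. In their computation, $A_2$ enters the biases of both $\widehat\gamma^H$ and $\hp$, and then cancels in the ratio. This cancellation prompts the question of the present paper: \emph{what does $\hg$ actually require of the censoring distribution?}

Later work has kept $G$ within an extreme value model. The Kaplan--Meier integral estimator of Worms and Worms (2014) and its relatives were studied by Beirlant et al.\ (2019) and by Bladt and Rodionov (2025). The latter need no second-order condition on $G$ for their Hill-type estimator, provided that $\oG$ is regularly varying and $p>1/2$, and they also treat the other max-domains of attraction. A rate condition on the censoring tail is likewise avoided in the multivariate preprint arXiv:2612.34387. Necir et al.\ (2026) obtain a central limit theorem for a weighted Nelson--Aalen estimator for all $0<p<1$, under second-order conditions on both tails. Worms and Worms (2021) let the two tails be of different types within a family ranging from Weibull-type to Pareto-type laws. These results give sufficient conditions. We know of no necessary condition for the consistency of $\hg$, and of no limit theory for it when $G$ lies outside every domain of attraction, as happens when claims are capped by a geometric ladder of policy limits.

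The answer turns out to be the class $\DV$ of tails of \emph{dominated variation} (see Bingham et al., 1987):
\[
\oG\in\DV\quad\Longleftrightarrow\quad\liminf_{x\to\infty}\oG(2x)/\oG(x)>0 .
\]
In this class $\widehat\gamma^H$ and $\hp$ may both oscillate for ever, so we study their ratio directly. Section 2 contains the statements and Section 3 their proofs. Four lemmas used there are proved in the Appendix.

\section{\textbf{Main results}}

\noindent Our first result extends Mason's converse to every censoring distribution. The population counterpart of $\hg$ at the threshold $z$ is
\[
\Gamma(z):=\frac{1}{\oH^{(1)}(z)}\int_z^\infty\oH(x)\,\frac{dx}{x}.
\]
Throughout, the probability space is enlarged when necessary.

\begin{theorem}\label{T1}
Suppose that $\hg\to\gamma_1\in(0,\infty)$ in probability along one regular sequence $k$. Then $\oF\in\RV$ and $k\hp\to\infty$ in probability. If $F$ is continuous, there are moreover standard normal rv's $N_n$, with $N_n$ independent of $Z_{n-k:n}$, such that
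\begin{equation}\label{G1}
\sqrt{k\hp}\,\bigl(\hg-\Gamma(Z_{n-k:n})\bigr)=\gamma_1N_n+\op(1).
\end{equation}
\end{theorem}

\noindent Thus no censoring law can make $\hg$ converge to a wrong positive constant along a regular sequence. The next theorem says when convergence takes place.

\begin{theorem}\label{T2}
Let $0<\gamma_1<\infty$. Then $\hg\to\gamma_1$ in probability for every intermediate sequence $k$ if and only if $\oF\in\RV$ and $\oG\in\DV$. The same is true with ``regular'' in place of ``intermediate''.
\end{theorem}

\noindent One might try to go beyond $\DV$ by fixing a suitable sequence $k$, by changing the estimator, or by assuming more about $F$. Only the third way succeeds, and its price can be stated exactly.

\begin{theorem}\label{T3}
(i) Let $\oG\notin\DV$, let $k$ be regular and let $\gamma_1>0$. There is a cdf $F$, infinitely differentiable on $(1,\infty)$, such that $x^{1/\gamma_1}\oF(x)$ has a finite positive limit and $\hg$ does not converge in probability to any constant in $(0,\infty)$.

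(ii) Let $\oG\notin\DV$ and let $F,F'$ have regularly varying tails with different tail indices. For each $k$, let $\theta_k$ be a measurable function of the $k+1$ pairs $(Z_{n-i:n},\delta_{[n-i:n]})$, $0\le i\le k$, which may depend on $G$ but not on $n$. Then, under $F$ or under $F'$, there is a regular sequence along which $\theta_k$ is not consistent for the tail index.

(iii) Fix $F$ and $\gamma_1\in(0,\infty)$. In order that $\hg\to\gamma_1$ in probability for every $G$ and every intermediate $k$ for which $k\hp\to\infty$ in probability, it is necessary and sufficient that $F$ satisfy the von Mises condition: near infinity, $\oF$ is positive and $F$ has a density $f$ with $xf(x)/\oF(x)\to1/\gamma_1$.
\end{theorem}

\begin{remark}
Part (ii) applies to the adapted estimators of Einmahl et al.\ (2008) and to the Kaplan--Meier integrals of Worms and Worms (2014) and Bladt and Rodionov (2025). Parts (i) and (iii) show that the removal of densities by Brahimi et al.\ (2015) has to be paid for by a condition on $G$.
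\end{remark}

\noindent We turn to deterministic centring. The usual second-order condition on $F$ is
\begin{equation}\label{SO}
\lim_{z\to\infty}\frac{\oF(zx)/\oF(z)-x^{-1/\gamma_1}}{A_1(z)}
=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1},\quad x>0,
\end{equation}
where $\tau_1\le0$ and $A_1$ tends to zero with constant sign. For $\tau_1=0$, the last quotient means $\gamma_1^{-2}\log x$. Put $h=h_n:=\inf\{z:\oH(z)\le k/n\}$ and
\[
p_n:=\frac nk\,\oH^{(1)}(h),\qquad
\mu_n:=\frac{\int_1^\infty x^{\tau_1/\gamma_1-1}\oH(hx)\,dx}{\int_1^\infty x^{-1}\oH(hx)\,dx}\in(0,1].
\]

\begin{theorem}\label{T4}
Assume \eqref{SO} and $\oG\in\DV$, and let $k$ be intermediate with $\sqrt kA_1(h)=O(1)$. Then $\liminf p_n>0$, $\hp=p_n+\op(1)$, and there are standard normal rv's $N_n$ such that
\[
\sqrt k\,(\hg-\gamma_1)=\frac{\gamma_1}{\sqrt{p_n}}N_n+\mu_n\sqrt kA_1(h)+\op(1).
\]
\end{theorem}

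\begin{corollary}\label{C1}
If in addition $\oG\in\mathcal{RV}_{(-1/\gamma_2)}$ and $\sqrt kA_1(h)\to\lambda_1$, then
\[
\sqrt k\,(\hg-\gamma_1)\overset{d}{\to}\mathcal N\Bigl(\frac{\lambda_1}{1-p\tau_1},\frac{\gamma_1^2}{p}\Bigr).
\]
\end{corollary}

\begin{remark}
This is Corollary 2.1 of Brahimi et al.\ (2015) without the second-order condition on $G$ and without the restriction $\sqrt kA_2(h)=O(1)$. When $|A_j(z)|\asymp z^{-\beta_j}$, their conditions allow the rate $n^{-\gamma\beta/(1+2\gamma\beta)}$ with $\beta=\min(\beta_1,\beta_2)$. Corollary \ref{C1} gives it with $\beta=\beta_1$.
\end{remark}

\noindent For the centred limit, on which the usual confidence interval rests, condition \eqref{SO} can be replaced by one that is also necessary.

\begin{theorem}\label{T5}
Let $\oF\in\RV$ and $\oG\in\DV$. Let $k$ be intermediate with $0\le k_{n+1}-k_n\le1$ and $\limsup k_{2n}/k_n<2$, for instance $k=\lfloor n^a\rfloor$ with $0<a<1$. Then $\sqrt{k\hp}\,(\hg-\gamma_1)\overset{d}{\to}\mathcal N(0,\gamma_1^2)$ if and only if
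\begin{equation}\label{rem}
\sqrt k\sup_{|\log x|\le1}\bigl|\oF(hx)/\oF(h)-x^{-1/\gamma_1}\bigr|\to0 .
\end{equation}
\end{theorem}

\noindent For complete samples, sufficient conditions of this kind go back to Haeusler and Teugels (1985) and Goldie and Smith (1987). Related converses are due to Geluk et al.\ (1997) and Segers (2002).

\begin{remark}
Let $\Pp(Y=2^j)=2^{-j}$ for $j\ge1$, and let $\oF\in\RV$. Then $\oG\in\DV$, so $\hg$ is consistent and Theorems \ref{T4} and \ref{T5} are available. Yet $\oH$ is not regularly varying. By Mason's theorem, neither $\widehat\gamma^H$ nor $\hp$ converges to a positive constant along any regular sequence.
\end{remark}

\begin{remark}
Outside $\DV$, even \eqref{SO} does not give consistency. Let $\oG(x)=e^{-x}$ and, for large $x$,
\[
\oF(x)=x^{-1/\gamma_1}\bigl(1+x^{-1/2}\bigr)\exp\Bigl(-\frac{\sin x}{2\gamma_1x}\Bigr).
\]
Then \eqref{SO} holds with $\tau_1=-\gamma_1/2$, and $\gamma_1xf(x)/\oF(x)=1+\frac12\cos x+o(1)$. Hence
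\[
\frac{\gamma_1}{\Gamma(z)}=1+\frac12\int_0^\infty e^{-y}\cos(z+y)\,dy+o(1)=1+\frac{\cos z-\sin z}{4}+o(1).
\]
For regular $k$ we have $Z_{n-k:n}-h_n=\op(1)$ and $h_{n+1}-h_n\to0$, so $\Gamma(Z_{n-k:n})$ has no limit in probability. By Theorem \ref{T1}, $\hg$ is inconsistent along every regular sequence.
\end{remark}

\section{\textbf{Proofs}}

\noindent We first represent the sample by uniform rv's, as Einmahl et al.\ (2008) do, and then condition on the threshold. Conditioning and random centring are also used by Segers (2001) and Bladt and Rodionov (2025). Write $\alpha:=1/\gamma_1$ and
\[
S(t):=\oH(e^t),\qquad\Lambda(t):=-\log\oF(e^t),\qquad Q(s):=\inf\{t:S(t)\le s\},\quad0<s<1,
\]
so that $Q(s)\le t$ if and only if $S(t)\le s$. For given $s$, let $z=e^{Q(s)}$. If $z$ is not an atom of $H$, put $\pi(s):=\Pp(\delta=1\mid Z=z)$, using a fixed version. If it is an atom, put $\pi(s):=\mathbf 1\bigl(s>\oF(z)\oG(z-)\bigr)$. Since $\Pp(Z=z,\delta=1)=\oH(z-)-\oF(z)\oG(z-)$, we may take
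\[
\log Z_i=Q(U_i),\qquad\delta_i=\mathbf 1\bigl(U_i'\le\pi(U_i)\bigr),
\]
where all the $U_i,U_i'$ are independent and uniform on $(0,1)$. Ranking by decreasing $U_i$ agrees with our convention on ties. Define
\[
\ell(s):=\int_s^1\frac{\pi(r)}{r}\,dr,\qquad\phi(s):=\int_0^s\pi(r)\,dr,\qquad\psi(s):=\int_{Q(s)}^\infty S(t)\,dt .
\]
Both $\phi$ and $\psi$ are non-decreasing, and $\phi$ is $1$-Lipschitz. For $S(t)>0$ and $0<s<1$,
\begin{equation}\label{id}
\phi(S(t))=\oH^{(1)}(e^t),\qquad\ell(S(t))=\Lambda(t),\qquad\Lambda(Q(s)-)\le\ell(s)\le\Lambda(Q(s)).
\end{equation}
The first identity is clear. For the second, write $\ell(S(t))=\E[\delta_1U_1^{-1}\mathbf 1(Z_1\le e^t)]$. Off the atoms of $H$ we have $U_1=\oH(Z_1)$, and this part contributes $\int_0^{e^t}dF_c/\oF$, where $F_c$ is the continuous part of $F$. An atom $z\le e^t$ contributes $\log(\oF(z-)/\oF(z))$. The total is $\Lambda(t)$. The inequalities follow by monotonicity.

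Let $V=V_n:=U_{k+1:n}$, so that $\log Z_{n-k:n}=Q(V)$. For intermediate $k$, it is classical that $(nV-k)/\sqrt k\overset{d}{\to}\mathcal N(0,1)$. Denote by $\Pp_s$ and $\E_s$ probability and expectation given $V=s$. Under $\Pp_s$, the $k$ smallest $U_i$, taken in random order, are independent and uniform on $(0,s)$. Hence
\[
\hg=T/D,\qquad T:=\sum_{i=1}^kW_i,\qquad D:=k\hp=\sum_{i=1}^kJ_i,
\]
where $(W_i,L_i,J_i)$ are independent copies of
\[
W:=Q(sU)-Q(s),\qquad L:=\ell(sU)-\ell(s),\qquad J:=\mathbf 1\bigl(U'\le\pi(sU)\bigr).
\]
Here $\Pp_s(W>x)=S(Q(s)+x)/s$ for $x\ge0$, and $\E_sW=\psi(s)/s$. The rv $D$ is binomial with mean
\[
\nu_n(s):=k\phi(s)/s .
\]
We shall use the following elementary fact. A sequence of rv's tends to a constant in probability if and only if there are Borel sets $\mathcal S_n$, with $\Pp(V\in\mathcal S_n)\to1$, such that it does so under $\Pp_{s_n}$ for every choice of $s_n\in\mathcal S_n$.

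Finally, when $\oF\in\RV$, we measure the departure from the Pareto model by
\[
R(t):=\Lambda(t)-\alpha t,\qquad\rho(s):=\ell(s)-\alpha Q(s),\qquad\Delta(s):=\phi(s)-\alpha\psi(s).
\]
By \eqref{id} and Fubini's theorem,
\begin{equation}\label{rho}
R(Q(s)-)\le\rho(s)\le R(Q(s)),\qquad\Delta(s)=\int_0^s\bigl(\rho(r)-\rho(s)\bigr)\,dr .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
The main step is to show that consistency along a regular sequence implies
\begin{equation}\label{key}
\nu_n(V)\to\infty\quad\text{and}\quad\psi(V)/\phi(V)\to\gamma_1\quad\text{in probability}.
\end{equation}
At this stage $\psi$ is not known to be finite, and $\phi(s)/s$ may approach zero.

Choose sets $\mathcal S_n$ as above for the convergences $\hg\to\gamma_1$ and $nV/k\to1$. Fix any $s_n\in\mathcal S_n$, and put $v_n:=Q(s_n)$ and $\nu_n:=\nu_n(s_n)$. Then $s_n\to0$ and $s_{n+1}/s_n\to1$. Since $\Pp_{s_n}(D=0)=(1-\nu_n/k)^k$ tends to zero and $k\to\infty$, we have $\nu_n\to\infty$. Therefore $D/\nu_n\to1$ and $T/\nu_n\to\gamma_1$ in $\Pp_{s_n}$-probability. By bounded convergence, $(\E_{s_n}e^{-W/\nu_n})^k\to e^{-\gamma_1}$, that is, $k\,\E_{s_n}(1-e^{-W/\nu_n})\to\gamma_1$. This reads
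\begin{equation}\label{lap}
\int_0^\infty e^{-x/\nu_n}S(v_n+x)\,dx\sim\gamma_1\phi(s_n).
\end{equation}

We now remove the exponential factor. Let $c:=4\gamma_1$. The left side of \eqref{lap} is at least $ce^{-c/\nu_n}S(v_n+c)$, and $\phi(s_n)\le s_n$. Thus $S(v_n+c)\le s_n/3$ for large $n$. Whenever $S(t)$ is positive and small enough, there is a large $n$ with $S(t)\le s_n\le3S(t)/2$, and then $v_n\le t$. Consequently
\[
S(t+c)\le S(t)/2\quad\text{as soon as }S(t)\text{ is small enough},
\]
the case $S(t)=0$ being trivial. For large $n$ and all $t\ge v_n$, this gives $\int_t^\infty S\le2cS(t)$. In particular $\psi(s_n)<\infty$, and
\[
\int_0^\infty\bigl(1-e^{-x/\nu_n}\bigr)S(v_n+x)\,dx\le\frac1{\nu_n}\int_{v_n}^\infty\int_t^\infty S(y)\,dy\,dt\le\frac{2c}{\nu_n}\psi(s_n).
\]
So \eqref{lap} becomes $\psi(s_n)\sim\gamma_1\phi(s_n)$. As the $s_n\in\mathcal S_n$ were arbitrary, \eqref{key} holds.

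Lemma \ref{L1} now gives $\oF\in\RV$, and Lemma \ref{L4} gives $k\hp\to\infty$ together with a Gaussian approximation centred at $\psi(V)/\phi(V)$. If $F$ is continuous, then $\pi$ vanishes between $S(Q(s))$ and $s$, so that $\phi(s)=\oH^{(1)}(e^{Q(s)})$. The centring is then $\Gamma(Z_{n-k:n})$, which proves \eqref{G1}.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}
If $\oF\in\RV$ and $\oG\in\DV$, then Lemma \ref{L2}(ii) gives \eqref{key} for every intermediate sequence, and consistency follows from Lemma \ref{L4}.

Conversely, assume consistency along all regular sequences. Theorem \ref{T1} gives $\oF\in\RV$. Suppose that $\oG\notin\DV$, take $t_j$ from Lemma \ref{L2}(iii) and put $\sigma_j:=S(t_j)$. After passing to a subsequence and relabelling, we may assume that $\sigma_j$ decreases and
\begin{equation}\label{sub}
j\sigma_j\to0,\qquad j\phi(\sigma_j)/\sigma_j\to0 .
\end{equation}
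Put $n_j:=\lceil2j/\sigma_j\rceil$ and $k_n:=j$ for $n_j\le n<n_{j+1}$. This sequence is regular. In a sample of size $n_j$, the number $K_j$ of observations above $e^{t_j}$ is binomial with mean at least $2j$, so $\Pp(K_j>j)\to1$. The expected number of uncensored ones among them is $n_j\phi(\sigma_j)\to0$. Hence $\Pp(\hp=0)\to1$ along $n_j$, a contradiction.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}
(i) Since $k$ is regular and $nV/k\to1$ in probability, for each $j\ge1$ there is a $\sigma_j^*>0$ with the following property: for every $0<\sigma\le\sigma_j^*$, some $n\ge j$ satisfies
\[
\Pp\bigl((1-2^{-j-3})\sigma\le V_n<\sigma\bigr)\ge1/2 .
\]
These numbers do not depend on $F$. Take $t_j>0$ and $\eta_j$ as in \eqref{drop}, passing to a subsequence so that $e^{-\alpha t_j}\le\sigma_j^*$ and $\eta_j\le4^{-j}$. By right continuity, there is a $\zeta_j>0$ with $\oG(e^{t_j+\zeta_j})\ge\oG(e^{t_j})/2$. Let $B$ be an infinitely differentiable cdf supported by $[0,1]$, and define $F$ by
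\[
\Lambda(t):=\alpha t+\sum_{j\ge1}2^{-j}B\Bigl(\frac{t-t_j}{\zeta_j}\Bigr),\quad t\ge0 .
\]
Then $F$ is smooth on $(1,\infty)$, $x^\alpha\oF(x)\to e^{-1}$, and $\sigma_j:=S(t_j)\le\sigma_j^*$. Counting only the uncensored values in $(e^{t_j},e^{t_j+\zeta_j}]$, we get
\[
\phi(\sigma_j)\ge\tfrac12\sigma_j\bigl(1-\exp(-2^{-j})\bigr)\ge2^{-j-2}\sigma_j .
\]
On the other hand, $S(t_j+x)\le\sigma_j\eta_je^{-\alpha x}$ for $x\ge\eta_j$, so $\int_{t_j}^\infty S\le(1+\gamma_1)\eta_j\sigma_j$. For $(1-2^{-j-3})\sigma_j\le s<\sigma_j$ we have $\phi(s)\ge2^{-j-3}\sigma_j$ and $Q(s)>t_j$. Therefore
\[
\psi(s)/\phi(s)\le8(1+\gamma_1)2^{-j}.
\]
By the choice of $\sigma_j^*$, the ratio $\psi(V)/\phi(V)$ does not tend in probability to a positive constant. By \eqref{key}, neither does $\hg$.

\medskip\noindent(ii) The points $t_j$ of Lemma \ref{L2}(iii) depend only on $G$. We may thus arrange \eqref{sub} for $F$ and $F'$ at once, and build a regular sequence for each of them as in the proof of Theorem \ref{T2}. Consider the sample of size $n_j$ under $F$. By Le Cam's Poisson approximation inequality, the total variation distance between the law of $K_j$ and the Poisson law with mean $2j$ is at most $n_j\sigma_j^2+\sigma_j\to0$. Given $K_j$, the censoring times of these $K_j$ individuals are independent and distributed as $Y$ given $Y>e^{t_j}$. With probability tending to one, $K_j>j$ and all these individuals are censored. So the law of the $j+1$ top pairs is within $o(1)$, in total variation, of a law determined by $G$, $t_j$ and $j$ alone. The same holds under $F'$, with its own sample sizes. Hence $\theta_j$ cannot tend to two different constants in the two cases.

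\medskip\noindent(iii) Under the von Mises condition, $\oF\in\RV$ and, as $s\downarrow0$,
\[
\phi(s)=\int_{Q(s)}^\infty S(t)\Lambda'(t)\,dt\sim\alpha\psi(s).
\]
By Markov's inequality, $\Pp(D\le2C)\ge\frac12\Pp(\nu_n(V)\le C)$ for all $C>0$. Thus $D\to\infty$ in probability implies \eqref{key}, and Lemma \ref{L4} applies.

For necessity, the choice $Y=\infty$ and Theorem \ref{T1} give $\oF\in\RV$. The von Mises condition says that, for each $\epsilon>0$, the function $R$ is $\epsilon$-Lipschitz near infinity. If it fails, there are $\epsilon>0$ and points $a_1<b_1<a_2<b_2<\dots$ tending to infinity such that
\[
|m_j/d_j-\alpha|>\epsilon,\quad\text{where }m_j:=\Lambda(b_j)-\Lambda(a_j),\quad d_j:=b_j-a_j .
\]
If an interval has this property, so does one of its halves. We may therefore assume $d_j<1/j$, and then $m_j\to0$ by regular variation. Let $\oG$ be the step function which starts at $1$, is multiplied by $1/2$ at each $e^{a_j}$, and is multiplied by $d_j^2$ at each $e^{b_j}$. Put $\sigma_j:=S(a_j)$. For $\sigma_j<s<2\sigma_j$ we have $Q(s)=a_j$ and $\pi(s)=0$. Using $S(b_j)\le d_j^2\sigma_j$ and \eqref{dec}, we find for these $s$ that
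\[
\phi(s)=\sigma_j\bigl(1-e^{-m_j}+O(d_j^2)\bigr),\qquad\psi(s)=\sigma_jd_j\bigl(1+o(1)\bigr).
\]
So $\phi/\psi$ stays away from $\alpha$ on the intervals $(\sigma_j,2\sigma_j)$ for large $j$. For any regular $k$, there are sample sizes with $k/n\sim3\sigma_j/2$, and along them $V$ lies in these intervals with probability tending to one. Thus \eqref{key} fails, and $\hg$ is inconsistent along every regular sequence.

It remains to find one such sequence with $D\to\infty$. By \eqref{unb} and \eqref{id}, $\phi>0$. Choose integers $n_2<n_3<\dots$ with $n_i\phi(1/(2i))\ge i$, and put $k_n:=\lfloor n/i\rfloor$ for $n_i\le n<n_{i+1}$. As $n_i\ge2i^2$, this sequence is regular. Moreover $\nu_n(V)\ge(1+\op(1))\,i$, so $D\to\infty$ in probability.\hfill$\Box$

\subsection{Proof of Theorem \ref{T4}}
Let $u:=\log h=Q(k/n)$. By \eqref{id},
\[
0\le\phi(k/n)-\oH^{(1)}(h)\le\frac kn\bigl(\Lambda(u)-\Lambda(u-)\bigr)=o(k/n).
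\]
Lemma \ref{L2}(ii) and the Lipschitz property of $\phi$ then give, for every sequence $s\sim k/n$,
\begin{equation}\label{pn}
\phi(s)\sim\phi(k/n)\sim\alpha\psi(k/n)\sim p_nk/n\asymp k/n .
\end{equation}
Lemma \ref{L4} therefore applies and yields $\hp=p_n+\op(1)$. It also reduces the theorem to the claim that, for every sequence $s\sim k/n$,
\begin{equation}\label{bias}
\psi(s)/\phi(s)-\gamma_1=A_1(h)\bigl(\mu_n+o(1)\bigr).
\end{equation}

Put $\kappa(x):=\int_0^xe^{\alpha\tau_1y}\,dy$. Taking logarithms in \eqref{SO} shows that $(R(t+x)-R(t))/A_1(e^t)\to-\alpha^2\kappa(x)$. By Drees' uniform inequality (de Haan and Ferreira, 2006, Theorem B.2.18), this strengthens to
\[
\sup_{x\ge-1}e^{-\alpha x/2}\Bigl|\frac{R(u+x)-R(u)}{A_1(h)}+\alpha^2\kappa(x)\Bigr|\to0 .
\]
The bound passes to left limits when $x>-1$. By \eqref{rho}, uniformly over all $r$ with $Q(r)>u-1$,
\[
\rho(r)=R(u)-A_1(h)\bigl\{\alpha^2\kappa(Q(r)-u)+o(1)\,e^{\alpha(Q(r)-u)/2}\bigr\}.
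\]
Lemma \ref{L2}(i) gives $Q(s)-u\to0$ and $\int_0^se^{\alpha(Q(r)-u)/2}\,dr=O(k/n)$. Hence, again by \eqref{rho},
\[
\Delta(s)=-\alpha^2A_1(h)\Bigl\{\int_0^{k/n}\kappa(Q(r)-u)\,dr+o(k/n)\Bigr\}.
\]
The last integral equals $\int_0^\infty e^{\alpha\tau_1y}S(u+y)\,dy=\mu_n\psi(k/n)$. Since $\psi/\phi-\gamma_1=-\gamma_1\Delta/\phi$, relation \eqref{bias} follows from \eqref{pn}.\hfill$\Box$

\subsection{Proof of Corollary \ref{C1}}
Now $\oH\in\mathcal{RV}_{(-1/\gamma)}$ and $\oH(h)\sim k/n$. Karamata's theorem gives $\psi(k/n)\sim\gamma k/n$ and $\mu_n\to\gamma^{-1}/(\gamma^{-1}-\alpha\tau_1)=1/(1-p\tau_1)$. By \eqref{pn}, $p_n\to\alpha\gamma=p$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T5}}
By Lemmas \ref{L2}(ii) and \ref{L4},
\[
\sqrt{k\hp}\,(\hg-\gamma_1)=\gamma_1N_n+(1+\op(1))\,b_n+\op(1),\qquad b_n:=-\gamma_1\sqrt{\nu_n(V)}\,\frac{\Delta(V)}{\phi(V)},
\]
and $N_n$ is independent of $b_n$. If the left side tends to $\mathcal N(0,\gamma_1^2)$, then $b_n$ is bounded in probability and $\gamma_1N_n+b_n$ has the same limit. Dividing characteristic functions shows that $b_n=\op(1)$. The converse implication is clear. As $\phi(s)\asymp s$, the normal limit is thus equivalent to
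\begin{equation}\label{DV}
\sqrt k\,\Delta(V)/V=\op(1).
\end{equation}
Put $u_n:=Q(k_n/n)$ and $\omega_n:=\sup_{|x|\le1}|R(u_n+x)-R(u_n)|$. Condition \eqref{rem} is equivalent to $\sqrt k\,\omega_n\to0$.

\medskip\noindent\emph{Sufficiency.} As $k$ is non-decreasing, $\omega_n^*:=\sup_{m\ge n}\omega_m=o(k_n^{-1/2})$. By Lemma \ref{L2}(i), $u_{m+1}-u_m\to0$. For large $n$ and $t\ge u_n-1$, the interval $[t,t+1]$ is therefore contained in $[u_m-1,u_m+1]$, where $m\ge n$ is the first index with $u_m\ge t$. It follows that
\[
|R(t')-R(t)|\le2\omega_n^*(1+|t'-t|)\quad\text{for }t,t'\ge u_n-1 .
\]
Since $Q(V)-u_n=\op(1)$, relations \eqref{rho} give $|\Delta(V)|\le2\omega_n^*(V+\psi(V))$ with probability tending to one. As $\psi(s)=O(s)$, this proves \eqref{DV}.

\medskip\noindent\emph{Necessity.} We first turn \eqref{DV} into a uniform bound. Let
\[
\chi_n(y):=\frac{n}{\sqrt k}\,\Delta\Bigl(\frac{k+y\sqrt k}{n}\Bigr).
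\]
By \eqref{DV}, $\chi_n((nV-k)/\sqrt k)=\op(1)$, and the argument is asymptotically standard normal. Fix $\epsilon>0$. For large $n$, each of the finitely many intervals $(i\epsilon,(i+1)\epsilon)$, $i\in\mathbb Z$, that meet $[-2,2]$ contains a point where $|\chi_n|\le\epsilon$. Since $\phi$ is $1$-Lipschitz and $\psi$ is non-decreasing, we have $\chi_n(y')-\chi_n(y)\le y'-y$ for $y<y'$. Comparing $y\in[-1,1]$ with such a point on its left and one on its right gives $|\chi_n(y)|\le3\epsilon$, for small $\epsilon$. Hence $\sup_{|y|\le1}|\chi_n(y)|\to0$.

Because $|k_{m+1}/(m+1)-k_m/m|\le1/m$, the windows $|s-k_m/m|\le\sqrt{k_m}/m$, $m\ge n$, cover $(0,k_n/n]$. This proves, for $C=1$, that
\begin{equation}\label{unif}
\sup_{0<s\le Ck/n}|\Delta(s)|/s=o(k^{-1/2}).
\end{equation}
To reach any fixed $C>1$, take $c<2$ with $k_{2n}\le ck_n$ for large $n$, and let $n':=\lceil2^{-i}n\rceil$. Then $k_{n'}\ge c^{-i}k_n$, so $k_{n'}/n'\ge Ck_n/n$ for large $n$ if the fixed integer $i$ is large enough. Apply the case $C=1$ at $n'$.

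Next we invert \eqref{rho}. The function $s^{-1}\int_0^s\rho=\rho(s)+\Delta(s)/s$ is locally absolutely continuous with derivative $-\Delta(s)/s^2$. Hence
\[
\rho(r)-\rho(s)=\frac{\Delta(s)}{s}-\frac{\Delta(r)}{r}+\int_r^s\frac{\Delta(v)}{v^2}\,dv .
\]
By \eqref{unif}, the oscillation of $\rho$ on $(C^{-1}k/n,Ck/n)$ is $o(k^{-1/2})$. By Lemma \ref{L2}(ii), for a suitable $C$ this interval contains $r:=S(t)$ whenever $|t-u_n|\le1$. Finally, $\Lambda(t)=\ell(r)$ and $Q(r)\le t\le Q(r-)$, so $\rho(r-)\le R(t)\le\rho(r)$. Therefore $\omega_n=o(k^{-1/2})$.\hfill$\Box$

\bigskip\noindent\textbf{Concluding notes}\medskip

\noindent Regular variation of the censoring tail makes $\widehat\gamma^H$ and $\hp$ converge separately, but their ratio needs only dominated variation. A plot of $\hp$ against $k$ that fails to settle is therefore not, by itself, evidence against $\hg$ or against the standard error $\hg/\sqrt{k\hp}$. Exponential, Weibull and lognormal censoring laws lie outside $\DV$. Under such laws the estimator responds to the local behaviour of the hazard of $F$, and regular variation of $\oF$ no longer suffices. Theorems \ref{T1} and \ref{T3}(iii) cover them, but we have not obtained an analogue of Theorem \ref{T5} in that case.

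\section{\textbf{Appendix}}

\noindent The first lemma plays the part that the converse half of Karamata's theorem plays for complete samples.

\begin{lemma}\label{L1}
Let $s_n\to0$ and $s_{n+1}/s_n\to1$. If $\phi(s_n)>0$ and $\psi(s_n)\sim\gamma_1\phi(s_n)$, then $\oF\in\RV$.
\end{lemma}

\begin{proof}
The successive record minima of $(s_n)$ form a sequence $r_j\downarrow0$ with $r_{j+1}/r_j\to1$. Write $t_j,\ell_j,\phi_j,\psi_j$ for the values of $Q,\ell,\phi,\psi$ at $r_j$. By \eqref{id},
\begin{equation}\label{sand}
r_{j+1}<S(t)\le r_j\quad\text{and}\quad\ell_j\le\Lambda(t)\le\ell_{j+1}\qquad\text{for }t_j\le t<t_{j+1}.
\end{equation}
For a sequence $(f_j)$ and $i<m$, summation by parts gives
\[
\Sigma(f):=\sum_{j=i}^{m-1}\frac{f_j-f_{j+1}}{r_j}=\frac{f_i}{r_i}-\frac{f_m}{r_m}+\sum_{j=i+1}^mf_j\Bigl(\frac1{r_j}-\frac1{r_{j-1}}\Bigr).
\]
In the rest of the proof, $o(1)$ refers to $i\to\infty$ and is uniform in $m>i$. The first expression for $\Sigma$, with \eqref{sand} and the definitions of $\phi$ and $\ell$, shows that
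\[
\Sigma(\psi)=(1+o(1))(t_m-t_i),\qquad\Sigma(\phi)=(1+o(1))(\ell_m-\ell_i).
\]
In the second expression, only the term $-f_m/r_m$ has a negative coefficient. Since $\phi_j-\alpha\psi_j=o(\psi_j)$, we get
\[
|\Sigma(\phi)-\alpha\Sigma(\psi)|\le o(1)\bigl(\Sigma(\psi)+2\psi_m/r_m\bigr).
\]
The ratio $\psi_m/r_m$ is bounded, whatever $G$ may be, because $\phi_m\le r_m$. Consequently
\begin{equation}\label{merc}
|\ell_m-\ell_i-\alpha(t_m-t_i)|\le o(1)\,(1+t_m-t_i).
\end{equation}
We have $\ell_{i+1}-\ell_i\le\log(r_i/r_{i+1})\to0$, so \eqref{merc} gives $t_{i+1}-t_i\to0$.

Suppose that $t_j\uparrow t^*<\infty$. Then $S(t^*)=0$, and $t_j<t^*$ since $\psi_j>0$. By \eqref{merc} and \eqref{sand}, $\Lambda$ is bounded on $(-\infty,t^*)$. By \eqref{unb}, $S(t_j)$ is then bounded away from zero, which contradicts $S(t_j)\le r_j$. Hence $t_j\to\infty$. Now \eqref{sand} and \eqref{merc} give $\Lambda(t+x)-\Lambda(t)\to\alpha x$ as $t\to\infty$, for each $x>0$.
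\end{proof}

\begin{lemma}\label{L2}
Let $\oF\in\RV$.

(i) For large $t$ and all $x\ge0$,
\begin{equation}\label{dec}
S(t+x)\le2S(t)e^{-3\alpha x/4}.
\end{equation}
As $s\downarrow0$, we have $\psi(s)=O(s)$, $\E_sW^2=O(\E_sW)$, and $|L-\alpha W|\le\varepsilon(s)(1+W)$ with a non-random $\varepsilon(s)\to0$. Moreover, $Q(s')-Q(s)\to0$ if $s'/s\to1$.

(ii) If $\oG\in\DV$, then $S(Q(s)\pm1)\asymp s$, $\phi(s)\asymp s$ and $\psi(s)\sim\gamma_1\phi(s)$ as $s\downarrow0$.

(iii) If $\oG\notin\DV$, there are $t_j\to\infty$ and $\eta_j\downarrow0$, depending only on $G$, with
\begin{equation}\label{drop}
\oG(e^{t_j+\eta_j})\le\eta_j\,\oG(e^{t_j}),
\end{equation}
and then $\phi(S(t_j))/S(t_j)\to0$.
\end{lemma}

\begin{proof}
(i) Potter's inequalities (de Haan and Ferreira, 2006, Proposition B.1.9) say that, for each $\epsilon>0$, we have $|R(t')-R(t)|\le\epsilon(1+|t'-t|)$ for all large $t,t'$. As $\oG$ is non-increasing, \eqref{dec} follows. It gives $\int_t^\infty S=O(S(t))$, hence $\psi(s)=O(s)$ and
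\[
s\,\E_sW^2=2\int_{Q(s)}^\infty\int_t^\infty S(y)\,dy\,dt=O(\psi(s)).
\]
Since $Q(s)\to\infty$, the same inequalities and \eqref{rho} give $|\rho(r)-\rho(s)|\le\epsilon(1+|Q(r)-Q(s)|)$ for all small $r,s$. The choice $r=sU$ bounds $L-\alpha W$. The choice $r=s'$, with $|\ell(s')-\ell(s)|\le|\log(s'/s)|$, proves the last claim.

(ii) There is a $c>0$ with $S(t+1)\ge cS(t-1)$ for large $t$. As $S(Q(s)+1)\le s<S(Q(s)-1)$, both quantities are of order $s$. So is $\psi(s)$, which is at least $S(Q(s)+1)$. By (i) and \eqref{rho}, $|\Delta(s)|\le\varepsilon(s)(s+\psi(s))=o(\psi(s))$.

(iii) If, for some $\eta>0$, we had $\oG(e^{t+\eta})>\eta\,\oG(e^t)$ for all large $t$, iteration would give $\oG\in\DV$. This proves \eqref{drop}. An uncensored value above $e^{t_j}$ requires either $X\le e^{t_j+\eta_j}$ or $Y>e^{t_j+\eta_j}$. Hence
\[
\phi(S(t_j))/S(t_j)\le1-\oF(e^{t_j+\eta_j})/\oF(e^{t_j})+\eta_j\to0 .\qedhere
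\]
\end{proof}

\noindent The rv $J-L$ is the terminal value of a counting process martingale, and the first two identities below are familiar in that setting (Aalen, 1978).

\begin{lemma}\label{L3}
For all $0<s<1$, we have $\E_sL=\E_sJ=\E_s(L-J)^2=\phi(s)/s$ and $\E_s|L-J|^3\le7\phi(s)/s$.
\end{lemma}

\begin{proof}
Put $l(x):=\int_0^x\pi(se^{-y})\,dy$. Then $L=l(\xi)$, where $\xi:=-\log U$ is standard exponential, and $\Pp_s(\xi\in dx,J=1)=e^{-x}\,dl(x)$. For integers $m\ge1$,
\[
\E_sL^m=m\int_0^\infty l(x)^{m-1}e^{-x}\,dl(x)=m\,\E_s[L^{m-1}J].
\]
The cases $m=1,2$ give the identities. Since $dl(x)\le dx$,
\[
\E_sL^3=6\iiint_{x<y<z}e^{-z}\,dl(z)\,dl(y)\,dl(x)\le6\int_0^\infty e^{-x}\,dl(x)=6\,\E_sJ .
\]
It remains to note that $|L-J|^3\le L^3+J$.
\end{proof}

\begin{lemma}\label{L4}
Let $\oF\in\RV$, let $k$ be intermediate and assume \eqref{key}. Then $D/\nu_n(V)\to1$ in probability, and there are standard normal rv's $N_n$, with $N_n$ independent of $V$, such that
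\[
\sqrt D\,\bigl(\hg-\psi(V)/\phi(V)\bigr)=\gamma_1N_n+\op(1).
\]
In particular, $\hg\to\gamma_1$ in probability.
\end{lemma}

\begin{proof}
Put $M:=\sum_{i=1}^k(L_i-J_i)$. We first work under $\Pp_s$, where $s=s_n\to0$ is any sequence with $\nu:=\nu_n(s)\to\infty$ and $g:=\psi(s)/\phi(s)\to\gamma_1$. Chebyshev's inequality gives $D/\nu\to1$. Treating $W\le1$ and $W>1$ separately in Lemma \ref{L2}(i), we obtain
\[
(L-\alpha W)^2\le2\varepsilon(s)(L+\alpha W)+4\varepsilon(s)^2W^2 .
\]
Each of $k\E_sL$, $k\E_sW$ and $k\E_sW^2$ is $O(\nu)$, so $k\E_s(L-\alpha W)^2=o(\nu)$. Now
\[
\alpha(T-gD)-M=\sum_{i=1}^k\bigl\{\alpha W_i-L_i-(\alpha g-1)J_i\bigr\}
\]
has mean zero by Lemma \ref{L3}, and its variance is at most $2k\E_s(L-\alpha W)^2+2(\alpha g-1)^2\nu=o(\nu)$. Since $\sqrt D\,(\hg-g)=(T-gD)/\sqrt D$, removing the conditioning yields
\[
\sqrt D\,\bigl(\hg-\psi(V)/\phi(V)\bigr)=\gamma_1M_n^*+\op(1),\qquad M_n^*:=M/\sqrt{\nu_n(V)} .
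\]

Let $\Phi$ be the standard normal cdf and $\Phi_{n,s}$ the cdf of $M_n^*$ under $\Pp_s$. By Lemma \ref{L3} and the Berry--Esseen inequality, $\sup_x|\Phi_{n,s}(x)-\Phi(x)|\le7\nu_n(s)^{-1/2}$. With a uniform rv $\vartheta$ independent of everything else, define
\[
N_n:=\Phi^{-1}\bigl((1-\vartheta)\Phi_{n,V}(M_n^*-)+\vartheta\,\Phi_{n,V}(M_n^*)\bigr).
\]
Given $V$, this rv is standard normal, so it is independent of $V$. Moreover $|\Phi(N_n)-\Phi(M_n^*)|\le7\nu_n(V)^{-1/2}=\op(1)$, whence $M_n^*=N_n+\op(1)$.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aalen, O. (1978). Nonparametric inference for a family of counting processes. \emph{Ann. Statist.} \textbf{6}, 701--726.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} \textbf{10}, 151--174.

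Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} \textbf{202}, 31--56.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

Bladt, M. and Rodionov, I. (2025). Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. \emph{Math. Methods Statist.} \textbf{24}, 266--279. arXiv:1302.1666.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} \textbf{14}, 207--227.

Geluk, J., de Haan, L., Resnick, S. and St\u{a}ric\u{a}, C. (1997). Second-order regular variation, convolution and the central limit theorem. \emph{Stochastic Process. Appl.} \textbf{69}, 139--159.

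Goldie, C.M. and Smith, R.L. (1987). Slow variation with remainder: theory and applications. \emph{Quart. J. Math. Oxford} \textbf{38}, 45--71.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Haeusler, E. and Teugels, J.L. (1985). On asymptotic normality of Hill's estimator for the exponent of regular variation. \emph{Ann. Statist.} \textbf{13}, 743--756.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} \textbf{3}, 1163--1174.

\emph{Joint tail index estimation and extreme quantile surfaces under multivariate random right censoring} (2026). Preprint, arXiv:2612.34387.

Mason, D.M. (1982). Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} \textbf{10}, 754--764.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

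Segers, J. (2001). Residual estimators. \emph{J. Statist. Plann. Inference} \textbf{98}, 15--27.

Segers, J. (2002). Abelian and Tauberian theorems on the bias of the Hill estimator. \emph{Scand. J. Statist.} \textbf{29}, 461--483.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} \textbf{17}, 337--358.

Worms, J. and Worms, R. (2021). Estimation of extremes for heavy-tailed and light-tailed distributions in the presence of random censoring. \emph{Statistics} \textbf{55}, 979--1017.
\par}

\end{document}
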